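# On the Enforceable Horizons of Pre-Opacity in Discrete-Event Systems: Characterization, Realization and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor enforces pre-opacity at a set $J$ of future instants if, after every observation and for every $k\in J$, an observer cannot be certain that the plant will be in a secret state $k$ events later. We fix the plant and ask which finite sets $J$ are enforceable. We use the model of Cui, Chen, Giua and Yin, in which the plant and the closed loop are live, and the observer knows the supervisor and sees the same events. The enforceable sets are closed under taking subsets and can be recognized in time $2^{O(\max J)}$. We prove that there is no other restriction: every nonempty family with these two properties is realized exactly by a finite plant with two observable events. This characterizes the sets of pairs $(M,K)$ for which a plant can be made $(M,K)$-pre-opaque. It also yields a single plant whose synthesis problem is 2EXPTIME-complete for horizons written in binary, and an unconditional exponential lower bound in the horizon. In contrast, if all controllable events are observable, or at most one event is observable, the enforceable sets are the finite subsets of finitely many ultimately periodic sets.

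## I. Introduction

### A. Motivations

Pre-opacity protects the intentions of a partially observed discrete-event system [2]. Cui, Chen, Giua and Yin [1] study it as a prediction-based property with two parameters. A closed loop is $(M,K)$-pre-opaque if no observation makes a visit to the secret states certain at any particular instant from $K$ to $M$ steps ahead. For given $M$ and $K$, their algorithm decides whether a suitable supervisor exists.

A designer usually starts with a plant and has still to choose $M$ and $K$. Different windows may need different supervisors, so it would help to know the shape of the feasible region. There are reasons to expect a simple shape. Without control, the sets of states reachable in $k$ steps are ultimately periodic in $k$ [2]. With control, if every step produces an observation, protecting instant $K$ protects all later instants [3].

**The Question.** For one plant, which combinations of future instants can be protected? In particular, is the answer always eventually periodic, so that a finite preprocessing of the plant would remove the exponential dependence on the horizon in [1]?

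### B. Our Results and Contributions

We call the family of enforceable finite sets $J\subseteq\mathbb N$ the *horizon spectrum* of the plant.

- First, we characterize horizon spectra. They are exactly the families that contain $\emptyset$, are closed under subsets, and are decidable in time $2^{O(\max J)}$ (Theorem 1). Two observable events suffice, while the number of controllable events depends on the family. The feasible regions of $(M,K)$-pre-opacity are characterized as a consequence (Corollary 1). For example, some plant can protect $J$ exactly when $J$ consists of primes.

- Second, we prove lower bounds in the horizon alone (Theorem 2). For one fixed plant, supervisor existence is 2EXPTIME-complete when $M$ and $K$ are binary. For fixed plants with $n$ states and two observable events, the worst-case time to decide whether a single instant $H$ can be protected is $n^{\Theta(H)}$, for large $n$ and up to a factor depending on the plant. This bound needs no complexity assumption.

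- Third, we show that the periodic picture is correct when all controllable events are observable or at most one event is observable (Theorem 3). Our realization therefore needs both its unobservable controllable events and its second observable event.

### C. Related Works

*1) Pre-Opacity and Its Enforcement:* Yang and Yin [2] introduced pre-opacity and proved its verification PSPACE-hard. Synthesis by guessing predictions and later honoring them was developed in [3] and generalized in [1], which is the closest work to ours. The necessity half of Theorem 1 already follows from [1]. Our Proposition 1 uses the same idea, but stores only selected witnesses, which gives a smaller bound for small sets $J$. The hardness invoked in [1] concerns the size of the plant and says nothing about a fixed plant with a growing horizon.

*2) Thresholds for Numerical Parameters:* Active predictability becomes equivalent to active safety once its delay exceeds a threshold determined by the plant [4]. Thresholds are also known for lookahead in delay games [5] and for games with countdown parameters [6]. Theorem 1 shows that pre-opacity enforcement need not stabilize in this way.

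*3) Lower Bounds for Control:* Simulating alternating machines by games of incomplete information is classical [11], [12]. Recent hardness and undecidability results for opacity control of timed automata [7], [8] take the automaton as input. They use a gadget that penalizes two simultaneously enabled actions, and we use the same device.

*4) Spectrum Theorems:* Jones and Selman [9] characterized first-order spectra by a complexity class. Jeandel and Vanier [10] did so for periods of multidimensional shifts, encoding computations in tilings. We follow this line of thought. In those problems the parameter is imposed on the structure as its size or period. Here the parameter is a set, and a supervisor can always behave as if that set were larger. Overcoming this is the main step of our proof (Lemma 1).

### D. Organization

Section II fixes the model. Section III defines horizon spectra and bounds their complexity. Section IV introduces test systems and translates them into plants. Section V proves the characterization and its consequences, and Section VI concludes. Three proofs are deferred to the Appendix.

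## II. Preliminary

### A. System Model

A *plant* is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function, together with secret states $X_S\subseteq X$, observable events $\Sigma_o$ and controllable events $\Sigma_c$. We write $\Sigma_{uo}=\Sigma\setminus\Sigma_o$, $\Sigma_{uc}=\Sigma\setminus\Sigma_c$ and $\delta(s)=\delta(x_0,s)$. The generated language is $\mathcal L(G)$, and the projection $P$ erases unobservable events. As in [1], plants are live, meaning that every state has an outgoing transition.

An event is *silent* if it is both unobservable and uncontrollable. We take $\mathbb N=\{0,1,\dots\}$, and number the positions of a word from $0$.

### B. Supervisory Control

A supervisor $S$ assigns to each observation $\alpha$ a decision $S(\alpha)$ with $\Sigma_{uc}\subseteq S(\alpha)\subseteq\Sigma$. The closed-loop language $\mathcal L(S/G)$ consists of the strings of $\mathcal L(G)$ in which every prefix $s\sigma$ satisfies $\sigma\in S(P(s))$. It is *live* if each of its strings can be extended within it.

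For $\alpha\in P(\mathcal L(S/G))$, let $\mathcal O_S(\alpha)$ be the set of closed-loop strings that have projection $\alpha$ and end with an observable event. We set $\mathcal O_S(\epsilon)=\{\epsilon\}$.

For $q\subseteq X$ and a decision $\gamma$, let $\mathrm{UR}_\gamma(q)$ be the set of states reached from $q$ by strings in $(\Sigma_{uo}\cap\gamma)^*$. Let $\mathrm{OR}_\sigma(q)$ be the set of $\sigma$-successors of $q$.

## III. Notion of Horizon Spectra

### A. Enforceable Sets of Instants

The instants at which a secret visit is not certain after observation $\alpha$ form the set

$$N_S(\alpha)=\{\,|t| : s\in\mathcal O_S(\alpha),\ st\in\mathcal L(S/G),\ \delta(st)\notin X_S\,\}.$$

As in [1] and [2], all events count as steps.

**Definition 1 (Horizon Spectrum).** A supervisor $S$ *enforces* $J\subseteq\mathbb N$ if $\mathcal L(S/G)$ is live and $J\subseteq N_S(\alpha)$ for every $\alpha\in P(\mathcal L(S/G))$. The *horizon spectrum* $\mathrm{Sp}(G)$ is the family of finite sets enforced by some supervisor. ∎

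The synthesis problem of [1] for $(M,K)$-pre-opacity is solvable exactly when $\{K,\dots,M\}\in\mathrm{Sp}(G)$.

**Example 1.** Let $A_1,\dots,A_p\subseteq\mathbb N$ be ultimately periodic, with $p\ge1$. Give a non-secret initial state two silent transitions. One leads to a non-secret state with a silent self-loop. The other leads to a state whose only events are observable controllable events $e_1,\dots,e_p$. Event $e_i$ enters a silent path that ends in a cycle, and whose state after $k$ steps is non-secret iff $k\in A_i$.

Liveness requires some $e_i$ to be enabled. We have $N_S(\epsilon)=\mathbb N$, and $N_S(e_i)=A_i$ for each enabled $e_i$. Hence

$$\mathrm{Sp}(G)=\{J\text{ finite}: J\subseteq A_i\text{ for some }i\}.\tag{1}$$

If the two sets are the even and the odd numbers, every single instant can be protected, but no two consecutive instants can.

**Problem 1 (Realization of Spectra).** Determine which families of finite subsets of $\mathbb N$ equal $\mathrm{Sp}(G)$ for some plant $G$.

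### B. Necessary Conditions

**Definition 2 (Admissible Families).** A family $\mathcal J$ of finite subsets of $\mathbb N$ is *admissible* if

1. $\emptyset\in\mathcal J$, and every subset of a member is a member; and
2. membership of a nonempty set $J$, given as a bit vector, is decidable in deterministic time $2^{O(1+\max J)}$. ∎

Every spectrum satisfies the first condition, because the supervisor that enables everything enforces $\emptyset$. The second condition follows from the next bound.

**Proposition 1.** Let $J$ be finite and nonempty, and put $H=\max J$, $n=|X|$ and

$$\Delta=\min\{2^{n(H+1)},\ (3n)^{|J|(H+1)}\}.$$

Whether $J\in\mathrm{Sp}(G)$ can be decided in time polynomial in $|\Sigma|$, $2^{n+|\Sigma_c|}$ and $\Delta^{|\Sigma_o|+1}$.

*Proof.* See the Appendix. ∎

## IV. Test Systems and Their Plants

### A. Challenges in Realizing a Spectrum

Given an admissible family $\mathcal J$, we want the decisions of the supervisor to spell out a computation proving that $J\in\mathcal J$. There are two obstacles.

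The first is interference. The set $N_S(\alpha)$ is a union over all continuations of $\alpha$. A non-secret state introduced for a check at a later observation can therefore make an earlier check succeed by accident. We remove this interference in the present section, using parity.

The second is scale. The computation needs space proportional to $H=\max J$, but the plant does not depend on $J$. If the supervisor announces a scale, it may announce a false one, and checks that fall at instants outside $J$ do not constrain it. Section V deals with this obstacle.

### B. Trees, Walkers and Tests

A *grammar* consists of a nonempty finite alphabet $\Lambda$, a set $\Lambda_0\subseteq\Lambda$, and sets $\mathrm{Next}_e(\lambda)\subseteq\Lambda$ for each $\lambda\in\Lambda$ and each direction $e\in\{0,1,2\}$. A *legal tree* is a map $\tau:\{0,1,2\}^*\to\Lambda$ such that $\tau(\epsilon)\in\Lambda_0$ and $\tau(ve)\in\mathrm{Next}_e(\tau(v))$ for all $v$ and $e$.

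**Definition 3 (Walkers).** A *walker* with beat length $\kappa$ is a deterministic finite transducer that descends a tree. From its state and the letter at its current node, it determines an output word over $\{0,1\}$, a direction and its next state. The length of each output word is a positive multiple of $\kappa$.

A walker $W$ started at node $v$ of $\tau$ produces an infinite binary word. We write $W(\tau,v)$ for the set of positions that hold $1$. ∎

A *beat* is a group of $\kappa$ output symbols, so position $k$ lies in beat $\lfloor k/\kappa\rfloor$. A walker *spends $j$ beats* at a node if it outputs $j\kappa$ symbols there.

**Definition 4 (Test Systems).** A *test system* is a grammar together with $r\ge1$ *tests*. Each test is a pair of walkers with beat length $\kappa=2r+4$. A legal tree $\tau$ *covers* $J$ if

$$J\subseteq W(\tau,v)\cup W'(\tau,v)$$

for every node $v$ and every test $(W,W')$. ∎

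Different tests, and the same test at different nodes, cannot help one another. A plant can reproduce this independence.

**Proposition 2.** For every test system there is a plant $G$ such that, for each finite nonempty $J$,

$$J\in\mathrm{Sp}(G)\iff\text{some legal tree covers }J.$$

The plant has two observable events, both uncontrollable, and no cycle of unobservable events. It has $O(r|\Lambda|QL_{\max})$ states, where $Q$ is the total number of walker states and $L_{\max}$ is the greatest length of an output word.

*Proof.* See the Appendix. ∎

## V. Realization of Spectra and Its Consequences

Fix an admissible family $\mathcal J$. Our system has $r=11$ tests, so $\kappa=26$. Put

$$C=3\kappa,\qquad I_t=\{tC,\dots,(t+1)C-1\},\qquad I_\infty=\emptyset.$$

These constants do not depend on $\mathcal J$.

### A. Construction of the Test System

**Step 1–Encode Membership.** For a binary word $w$, let $\langle w\rangle=\{k:w[k]=1\}$. The language $\{w:\langle w\rangle\in\mathcal J\}$ is decidable in time $2^{O(|w|)}$. By [11], every such language is accepted by an alternating Turing machine in linear space.

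Adding a step counter and compressing the tape gives a one-tape alternating machine with the following properties. For every $m\ge1$, an input $w\in\{0,1\}^{2Cm}$ occupies $m$ cells, with $2C$ bits per cell and the end cells marked. The machine stays within these cells and halts on every branch. Each non-halting configuration has two successors, possibly equal. The machine accepts iff $\langle w\rangle\in\mathcal J$.

Write configurations as words of length $m$ over an alphabet $\Omega$. Let $\mathrm{Step}$ consist of the triples $(y,y_0,y_1)$ such that

- $y$ is existential and $y_0=y_1$ is a successor of $y$; or
- $y$ is universal and $y_0,y_1$ are its two successors; or
- $y$ is accepting and $y_0=y_1=y$.

Read cell by cell, $\mathrm{Step}$ is recognized by a deterministic automaton of size polynomial in $|\Omega|$.

A *certificate for $w$* is an infinite binary tree of configurations, rooted at the initial configuration on $w$, in which each configuration and its two children form a triple in $\mathrm{Step}$. Since every branch of the machine halts, a certificate exists iff $\langle w\rangle\in\mathcal J$.

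**Step 2–Define the Grammar.** The letters are ladder letters, cells, and the three letters *tick*, *ring* and *idle*. Every child not specified below is idle.

*Ladder.* The path from the root in direction 2 is the *ladder*. Each of its letters has a color in $\mathbb Z_5$ and possibly a *start* flag. The next ladder letter either keeps the color and has no flag, or increases the color by one and has the flag. The flags divide the ladder into consecutive *rungs*. A final infinite rung is not excluded.

The root and its 2-child both have the flag, so rung $0$ has length one. The root letter is marked as such and stores a set $Z\in\mathcal J$ with $Z\subseteq I_0$. The 0-child of each ladder node is the first cell of an *input row*.

*Rows.* A row is a path of cells in direction 0. Each cell stores a triple in $\Omega^3$, whose components we call its *current symbol*, *0-symbol* and *1-symbol*. It also records whether it is first and whether it is last in its row. Cells of input rows additionally store $2C$ bits. The 0-child and the 1-child of a last cell are first cells of new rows, which are not input rows.

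Cells carry states of a finite automaton, so that the permitted finite rows are exactly those spelling a triple in $\mathrm{Step}$. In an input row, the current symbols must also spell the initial configuration on the stored bits. The grammar alone does not exclude infinite rows.

*Timers.* The 2-child of a cell or of a tick is a tick or a ring.

Let $v{\downarrow}t$ be the node $t$ steps below $v$ in direction 2. For a ladder node or a cell $v$, define its *timer* by

$$T(v)=\min\{t\ge1: v{\downarrow}t\text{ is a ring or has the start flag}\},$$

where $\min\emptyset=\infty$. On the ladder, this is the distance to the next rung.

**Step 3–Define the Tests.** We say that a walker *signals* at a node if it outputs only ones there. Except in T5, it outputs only zeros at nodes where it does not signal. At a starting node to which a test does not apply, its walkers output ones forever.

Tests T3 and T4 use the walker $\mathrm{Mask}$. It moves in direction 2, spends three beats per node, and signals everywhere except at $v{\downarrow}T(v)$. Thus

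$$\mathrm{Mask}(\tau,v)=\mathbb N\setminus I_{T(v)}.\tag{2}$$

- **T1 (growth; one test for each $\theta\in\mathbb Z_5$).** This applies at every ladder node $v$, and both walkers follow the ladder. The first spends three beats per node while in the rung of $v$, and one beat per node afterwards. It signals at colors other than $\theta$. The second spends one beat per node and signals at colors $\theta$ and $\theta+1$.

- **T2 (finiteness).** This applies at the first node of each rung $i$, and both walkers follow the ladder. The first spends three beats per node and signals in rung $i$. The second spends one beat per node and signals from rung $i+2$ onwards.

- **T3 (inheritance; one test for each $e\in\{0,1\}$).** This applies at ladder nodes and cells $v$ whose $e$-child is a cell. The first walker is $\mathrm{Mask}$. The second spends one beat at $v$ and two at $ve$. It then moves in direction 2 at three beats per node and signals at the ring. Its set of ones is $I_{T(ve)}$.

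- **T4 (copying; one test for each $e\in\{0,1\}$).** This applies at every cell $v$. The first walker is $\mathrm{Mask}$. The second spends three beats per node. It follows the row of $v$, takes direction $e$ at its last cell, and follows the next row. It signals only at cells $v'$ of that next row, and does so when two conditions hold: $v'$ is first iff $v$ is first, and the current symbol of $v'$ equals the $e$-symbol of $v$.

- **T5 (input).** The two walkers coincide. At the root, they output the characteristic word of $Z$, of length $C$, and then ones forever. At the first cell of an input row, they output the stored bits cell by cell, and then ones forever.

Each of these walkers needs only finite memory. The letter at $v$ determines whether a test applies.

### B. Correctness of the Construction

The following lemma resolves the problem of scale. A single protected instant forces a timer of the corresponding length to occur, whatever the tree does about other instants.

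**Lemma 1.** Suppose a legal tree covers $\{H\}$, and $m=\lfloor H/C\rfloor\ge1$. Then some ladder node $v$ has $T(v)=m$.

*Proof.* It suffices to find a finite rung of length at least $m$, since the timers on a rung of length $\ell$ are $\ell,\dots,1$. Suppose there is none. Let $h=\lfloor H/\kappa\rfloor$, so that $h\ge3m$.

Rung $0$ is finite. If rung $i$ is finite, its length $\ell_i$ is less than $m$, so $3\ell_i<h$. The first walker of T2 for this rung then outputs zeros in beat $h$. The second must signal, so rung $i+1$ is finite. By induction, all rungs are finite and shorter than $m$.

Identify the ladder nodes with $\mathbb N$, and let $\rho(u)$ be the index of the rung containing $u$. Choose a rung of maximum length $\ell$, and let $t$ be the first node of the next rung. For $0\le j\le\ell$, put

$$d_j=\rho(t+h-j)-\rho(t+h-3j).$$

For $j\ge1$, start T1 at node $t-j$. Since $3j\le h$, its walkers are at $t+h-3j$ and $t+h-j$ during beat $h$. Take $\theta$ to be the color of the former node. The first walker does not signal, so the second does. Hence

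$$d_j\equiv0\text{ or }1\pmod5.$$

We also have $d_0=0$ and $0\le d_{j+1}\le d_j+3$, because $\rho$ is nondecreasing and rises by at most one per node. If $d_j\le1$, then $d_{j+1}\le4$, and the congruence gives $d_{j+1}\le1$. Therefore $d_\ell\le1$.

The $2\ell+1$ consecutive nodes from $t+h-3\ell$ to $t+h-\ell$ thus lie in at most two rungs. One of these rungs is longer than $\ell$, a contradiction. ∎

**Lemma 2 (Soundness).** If a legal tree covers a finite nonempty set $J$, then $J\in\mathcal J$.

*Proof.* Let $H=\max J$. If $H<C$, then T5 at the root gives $J\subseteq Z$, so $J\in\mathcal J$.

Otherwise let $m=\lfloor H/C\rfloor$, so that $H\in I_m$. Take the node $v$ from Lemma 1, and consider the input row at $v0$ together with all rows descending from it.

At a node with timer $m$, equation (2) shows that $\mathrm{Mask}$ does not cover $H$. The second walker of each applicable test T3 or T4 must therefore cover $H$. For T3, this says that the child cell also has timer $m$. By induction, every cell in the rows under consideration has timer $m$.

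Apply T4 at the first cell of one of these rows. The node $m$ steps along the path of the second walker must be the first cell of the next row. Hence each of the rows has exactly $m$ cells.

Now apply T4 at an arbitrary cell. The node $m$ steps along the path is the cell at the same position in the child row. Hence the current configuration of the $e$-child row equals the configuration $y_e$ recorded in the parent row.

The rows therefore form a certificate for the word $w\in\{0,1\}^{2Cm}$ stored in the input row, and $\langle w\rangle\in\mathcal J$. Since $H<(m+1)C\le2Cm$, test T5 at $v0$ gives $J\subseteq\langle w\rangle$. Thus $J\in\mathcal J$. ∎

**Lemma 3 (Completeness).** Every $J\in\mathcal J$ is covered by a legal tree.

*Proof.* Give rung $i$ the length $\ell_i=2^i$, and put $Z=J\cap I_0$. Below each ladder node $v$, with $m=T(v)$, place a certificate for the characteristic word of $J\cap\{0,\dots,2Cm-1\}$. This certificate exists because $\mathcal J$ is closed under subsets. Give all its cells timer $m$.

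For T1, let the starting node be $t-j$ in rung $i$, where $t$ starts rung $i+1$. Consider any beat $h$.

- If $h<3j$, the first walker is in rung $i$. The second is before $t+2j\le t+\ell_{i+1}$, so it is in rung $i$ or $i+1$.
- If $h\ge3j$, the first walker is beyond rung $i$, and the second is $2j$ nodes ahead of it. All rungs beyond $i$ have length at least $2\ell_i\ge2j$.

In both cases, the second walker is in the same rung as the first or in the next one. All five tests therefore cover $\mathbb N$.

In T2, the first walker covers the beats below $3\ell_i$. The second covers the beats from $\ell_i+\ell_{i+1}=3\ell_i$ onwards.

In T3 and T4 at a node with timer $m$, the walker $\mathrm{Mask}$ covers everything outside $I_m$. The second walker covers $I_m$, because the timers agree and the rows have length $m$ and form a certificate.

Finally, T5 covers $J$ by the choice of $Z$ and of the stored bits. ∎

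**Theorem 1.** A family of finite subsets of $\mathbb N$ is the horizon spectrum of a plant if and only if it is admissible. The plant can be chosen with two observable events, both uncontrollable, and no cycle of unobservable events.

*Proof.* Necessity was shown in Section III-B. For sufficiency, apply Proposition 2 to the test system above. By Lemmas 2 and 3, $\mathrm{Sp}(G)$ and $\mathcal J$ have the same nonempty members. Both contain $\emptyset$. ∎

**Corollary 1.** Let $\mathcal R\subseteq\{(M,K)\in\mathbb N^2:K\le M\}$. There is a plant that can be made $(M,K)$-pre-opaque exactly for $(M,K)\in\mathcal R$ if and only if

1. $(M,K)\in\mathcal R$ and $K\le K'\le M'\le M$ imply $(M',K')\in\mathcal R$; and
2. membership in $\mathcal R$ is decidable in time $2^{O(1+M)}$.

*Proof.* Both conditions follow from admissibility of the spectrum. Conversely, they make the family

$$\{\emptyset\}\cup\{J\ne\emptyset:(\max J,\min J)\in\mathcal R\}$$

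admissible, so Theorem 1 applies. ∎

**Example 2.** One plant can be made $(M,K)$-pre-opaque exactly when $M\le K^2$. Another can be made so exactly when $\{K,\dots,M\}$ contains no prime. A third can protect $J$ exactly when $J$ contains no three distinct numbers in arithmetic progression.

### C. Complexity Analysis and Periodic Cases

The algorithm in [1] is exponential in the horizon. This dependence remains necessary even for an algorithm designed for a single plant. Time is measured on deterministic multitape Turing machines.

**Theorem 2.**

1. There is a fixed plant for which the existence of a supervisor enforcing $(M,K)$-pre-opacity, with $M$ and $K$ in binary, is 2EXPTIME-complete. Hardness holds already for $K=M$.
2. There are absolute constants $c,\varepsilon>0$ with the following property for all sufficiently large $n$. For every fixed plant $G$ with at most $n$ states and two observable events, whether $\{H\}\in\mathrm{Sp}(G)$ is decidable in time $O(n^{cH})$. For some such plant, it is not decidable in time $O(n^{\varepsilon H})$. The implied constants may depend on the plant.

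*Proof.* Both upper bounds follow from Proposition 1.

For part 1, padding gives a 2EXPTIME-complete language $L\subseteq\{0,1\}^*$ decidable in time $2^{O(2^{|w|})}$. Let $A$ be the set of numbers with binary expansion $1w$ for some $w\in L$. The finite subsets of $A$ form an admissible family. In its plant, $w\in L$ iff $(H,H)$-pre-opacity is enforceable, where $H$ has expansion $1w$.

For part 2, fix $U\subseteq\mathbb N$ such that $N\in U$ is decidable in time $2^{O(N)}$ but not in time $O(2^N)$. Such a set is given by the diagonalization of the time hierarchy theorem [14], carried out on unary inputs. Fix a halting alternating machine that decides $U$ in space $O(N)$.

For $j\ge1$ and $0\le i<j$, consider the admissible family

$$\mathcal J_{j,i}=\{\emptyset\}\cup\{\{H\}:jH+i\in U\}.$$

A machine for this family accepts an input with no ones and rejects an input with at least two. Otherwise it finds the position $H$ of the single one, writes $jH+i$ in unary, and runs the fixed machine. It has $O(j)$ control states and a fixed alphabet, and uses $O(jm)$ space on inputs of length $2Cm$.

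Compression into $m$ cells gives $|\Omega|=2^{O(j)}$. The grammar and the walkers have size polynomial in $|\Omega|$, and output words have length at most $2C$. By Proposition 2, the plant has at most $2^{\eta j}$ states, where $\eta$ is an absolute constant.

Suppose that, for some $j$, the single-instant problem of each of these $j$ plants were decidable in time $O(2^{jH})$. Writing $N=jH+i$ would then decide $U$ in time $O(2^N)$. So for every $j$, one of the plants has no such algorithm.

For $n\ge2^\eta$, take $j=\lfloor(\log_2n)/\eta\rfloor$. Then $2^{jH}\ge n^{H/(2\eta)}$, and the claim holds with $\varepsilon=1/(2\eta)$. ∎

Our plants have two observable events and use unobservable controllable events. If either feature is removed, only the families of Example 1 can occur.

**Theorem 3.** If $\Sigma_c\subseteq\Sigma_o$ or $|\Sigma_o|\le1$, then $\mathrm{Sp}(G)$ has the form (1) for finitely many ultimately periodic sets. Every family of that form is the spectrum of a plant with $\Sigma_c\subseteq\Sigma_o$.

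*Proof.* See the Appendix. ∎

## VI. Conclusion

We determined which finite sets of future instants a single plant can protect. Closure under subsets and decidability in time $2^{O(\max J)}$ are the only restrictions, already with two observable events. The feasible windows of $(M,K)$-pre-opacity therefore need not be periodic, and the exponential cost of the horizon cannot be removed.

Two questions remain open here. We have not characterized the spectra obtainable with a fixed number of controllable events. For wide windows and two observable events, a gap also remains between the lower bound $n^{\Omega(M)}$ and the upper bound $2^{O(nM)}$.

## Appendix

### Proof of Proposition 1

A pair $(x,k)$ represents a promise that some continuation of exactly $k$ events from $x$ ends outside $X_S$. A *position* is a pair $(q,D)$ such that $\emptyset\ne q\subseteq X$, $D\subseteq q\times\{0,\dots,H\}$, $|D|\le|J|(H+1)$, and every $k\in J$ occurs in some pair of $D$.

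A *move* from $(q,D)$ chooses a decision $\gamma$. It also chooses a position $(q_\sigma,D_\sigma)$ for each $\sigma\in\Sigma_o\cap\gamma$ for which $q_\sigma=\mathrm{OR}_\sigma(\mathrm{UR}_\gamma(q))$ is nonempty. We require that

1. every state of $\mathrm{UR}_\gamma(q)$ has a transition labeled in $\gamma$; and
2. for each $(x,k)\in D$, some $w\in(\Sigma_{uo}\cap\gamma)^*$ defined at $x$ satisfies one of the following: $|w|=k$ and $\delta(x,w)\notin X_S$, or $(\delta(x,w\sigma),k-|w|-1)\in D_\sigma$ for some $\sigma$.

Call a set of positions *closed* if each of its members has a move all of whose successors belong to the set. We claim that $J\in\mathrm{Sp}(G)$ iff some closed set contains a position with $q=\{x_0\}$.

Given such a set, fix one move at each position and follow these moves along the observation. This defines a supervisor $S$ whose position after $\alpha$ has $q=\delta(\mathcal O_S(\alpha))$. Condition 1 gives liveness. Induction on $k$, using condition 2, shows that every promise is kept. Hence $S$ enforces $J$.

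Conversely, let $S$ enforce $J$. For each observation $\alpha'$ and each $k\in J$, fix strings $(s,t)$ witnessing $k\in N_S(\alpha')$. Let $D_\alpha$ consist of the pairs $(\delta(st_1),|t_2|)$, taken over all fixed witnesses and all factorizations $t=t_1t_2$ with $st_1\in\mathcal O_S(\alpha)$.

A witness contributes at most one pair to $D_\alpha$. It contributes only if $\alpha'$ is a prefix of $\alpha$ with $|\alpha|-|\alpha'|\le H$. Thus $|D_\alpha|\le|J|(H+1)$. The positions $(\delta(\mathcal O_S(\alpha)),D_\alpha)$ form a closed set under the decisions $S(\alpha)$, which proves the claim.

It remains to count. There are at most $2^{n(H+1)}$ sets $D$. If $|J|\le n$, the estimate $\sum_{i\le b}\binom ai\le(3a/b)^b$ bounds their number by $(3n)^{|J|(H+1)}$. If $|J|>n$, this bound follows from the first one.

There are therefore at most $2^n\Delta$ positions, each with at most $2^{|\Sigma_c|}\Delta^{|\Sigma_o|}$ candidate moves. A move can be checked by reachability in $X\times\{0,\dots,H\}$. Repeatedly deleting positions that have no remaining move computes the largest closed set within the stated time. ∎

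### Proof of Proposition 2

The observable events are $a$ and $b$, both uncontrollable. For each $\lambda\in\Lambda$ there is an unobservable controllable event $c_\lambda$. At most two silent edges will leave any state, so two silent events suffice to make the plant deterministic.

Put $B=2r+2$, and encode the three directions by the following *blocks* of length $B$:

$$\beta_0=a^{2r}aa,\qquad\beta_1=a^{2r}ab,\qquad\beta_2=a^{2r}ba.$$

For a node $v=e_1\cdots e_d$, let $\beta(v)=\beta_{e_1}\cdots\beta_{e_d}$. No such word contains $bb$. We count the events of a block from $1$ to $B$.

**Construction.** The plant has five parts. States in parts 2–4 are assigned a *parity* in $\mathbb Z_2$.

*1) Trap.* The state $\bot$ is secret. Its only transition is a $b$-loop.

*2) Spine.* The states are $g_{\rm in}$, $g_\lambda$ and $g_{\lambda,\beta}$, where $\lambda\in\Lambda$ and $\beta$ is a prefix of a block. The *ready* states are $g_{\rm in}$ and the states $g_{\lambda,\beta_e}$. Their *allowed* letters are those of $\Lambda_0$ and $\mathrm{Next}_e(\lambda)$, respectively.

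- At a ready state, $c_\mu$ leads to $g_\mu$ if $\mu$ is allowed, and to $\bot$ otherwise.
- At $g_\lambda$, each $c_\mu$ with $\mu\ne\lambda$ leads to $\bot$, and a silent edge leads to $g_{\lambda,\epsilon}$.
- There is a $\sigma$-edge from $g_{\lambda,\beta}$ to $g_{\lambda,\beta\sigma}$ whenever $\beta\sigma$ is a prefix of a block.

The parities of $g_{\rm in}$, $g_\lambda$ and $g_{\lambda,\beta}$ are $0$, $1$ and $|\beta|$, respectively. A spine state is non-secret iff its parity is $0$.

*3) Routes.* Take a walker $W$, a state $q$ of $W$, a letter $\lambda$, a bit $\pi$ and an index $i\in\{0,\dots,2r\}$. Suppose that on $(q,\lambda)$ the walker outputs a word $\omega$ of length $L$, chooses direction $e$ and enters state $q'$. Note that $L$ is even and $L\ge B+2$.

The route $(W,q,\lambda,\pi,i)$ is a path $p_0,\dots,p_{L-1}$. Its last $B-i$ edges carry the last $B-i$ events of $\beta_e$, and its other edges are silent. For each $\mu\in\Lambda$, the event $c_\mu$ leads from $p_{L-1}$ to the first state of the route $(W,q',\mu,\pi,0)$.

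The state $p_j$ has parity $j+1$. It is non-secret iff

$$j\text{ is odd and }\omega[j-1+\pi]=1.\tag{3}$$

*4) Launchers.* Consider a spine edge $g=g_{\lambda,\beta}\xrightarrow{\sigma}g'$ that carries event number $i=|\beta|+1$ of a block.

- If $i\le2r$, put $\pi=(i+1)\bmod2$. For each walker $W$ of test number $\lceil i/2\rceil$, with initial state $q_0$, add a silent edge from $g$ to a new state $f$. Add a $\sigma$-edge from $f$ to the state $p_{1-\pi}$ of the route $(W,q_0,\lambda,\pi,i)$.
- If $i>2r$, add new states $f,f'$ and a path $g\to f\xrightarrow{\sigma}f'\to g'$ whose first and last edges are silent.

Each state $f$ is secret and has parity $i$. Each state $f'$ has parity $i+1$, and is non-secret iff this parity is $0$.

*5) Initial state.* The state $x_0$ is non-secret. It reaches $g_{\rm in}$ by two silent paths, of lengths one and two. The intermediate state is secret.

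This plant is live, has no unobservable cycle, and has the stated size. We use two properties of parts 2–4: every edge between their states changes the parity, and each of their non-secret states has parity $0$.

**Supervisors correspond to trees.** For a legal tree $\tau$, let $S_\tau$ enable only $c_{\tau(v)}$ among the controllable events after observation $\beta(v)$, and none after other observations.

Controllable transitions leave only ready states, the states $g_\lambda$ and the ends of routes. These states are occupied only when the observation is some $\beta(v)$. It follows that $S_\tau/G$ is live and avoids $\bot$. Its observations are the prefixes of the words $\beta(v)$.

Now suppose that $S$ enforces a nonempty set $J$. If a closed-loop string $s$ reached $\bot$, then $P(s)bb$ would be an observation. Every plant string whose projection contains $bb$ ends in $\bot$. We would therefore have $N_S(P(s)bb)=\emptyset$, which is impossible. So $S/G$ avoids $\bot$.

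Proceed by induction on $|v|$. The spine reaches a ready state with observation $\beta(v)$. Liveness requires some $c_\mu$ to be enabled there. Since $\bot$ is avoided, $\mu$ is allowed and no other controllable event is enabled. Setting $\tau(v)=\mu$ defines a legal tree with $\mathcal L(S/G)=\mathcal L(S_\tau/G)$.

It remains to show that $S_\tau$ enforces $J$ iff $\tau$ covers $J$. Write $N=N_{S_\tau}$.

**The empty observation.** The state $x_0$ gives $0\in N(\epsilon)$. The two paths into the spine give all odd and all positive even instants. Hence $N(\epsilon)=\mathbb N$.

**Other observations.** Write $\alpha=\beta(v)\beta$, where $\beta$ is a prefix of a block and $i=|\beta|\in\{1,\dots,B\}$. The states of $\delta(\mathcal O_{S_\tau}(\alpha))$ are of three kinds:

- the spine state $g_{\tau(v),\beta}$, which has parity $i$;
- states $p_{L-1-B+i}$ of walkers launched earlier, which have parity $L-B+i\equiv i$;
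- the targets of the observable edges of the launchers at the current spine edge, which have parity $i+1$.

If $k\equiv i\pmod2$, following the spine for $k$ events reaches a non-secret state. Hence $k\in N(\alpha)$.

If $k\equiv i+1\pmod2$, every continuation of length $k$ from a state of the first two kinds ends at parity $1$, and so ends in a secret state. Only the current launchers can then witness $k\in N(\alpha)$.

For $i>2r$, the launcher target $f'$ rejoins the spine and witnesses every such $k$. Thus $N(\alpha)=\mathbb N$.

For $i\le2r$, the instants in question are those with $k\equiv\pi\pmod 2$. From the target belonging to walker $W$, the closed loop has a unique continuation, which simulates $W$ started at $v$. Consider a route on this continuation whose word $\omega$ begins at position $o$ of the output of $W$. The number $o$ is even. Because the first route was entered at $p_{1-\pi}$, the state $p_j$ of the present route is occupied exactly $o+j-1+\pi$ events after $\alpha$.

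As $j$ runs over the odd indices, $j-1+\pi$ runs over all positions of $\omega$ congruent to $\pi$. By (3), the continuation is non-secret after $k$ events iff $k\equiv\pi$ and $k\in W(\tau,v)$. If $(W,W')$ is test number $\lceil i/2\rceil$, we conclude that

$$N(\alpha)=\{k:k\equiv i\pmod 2\}\cup W(\tau,v)\cup W'(\tau,v).$$

At every node, each test is used for one even and one odd value of $i$. Therefore $J\subseteq N(\alpha)$ holds for all observations exactly when $\tau$ covers $J$. ∎

### Proof of Theorem 3

The last assertion is Example 1.

For the first, let $S$ be a finite-state supervisor with a live closed loop. Each $N_S(\alpha)$ is the set of lengths of the paths from one set of states to another in a fixed finite automaton. There are finitely many such sets, and each is ultimately periodic. Their intersection $A_S$ is therefore ultimately periodic, and $S$ enforces $J$ iff $J\subseteq A_S$.

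It thus suffices to find finitely many finite-state supervisors, independent of $J$, such that each $J\in\mathrm{Sp}(G)$ is enforced by one of them. Let $S_0$ enable everything, and put $q(\alpha)=\delta(\mathcal O_{S_0}(\alpha))$. Note that $q(\alpha\sigma)$ depends only on $q(\alpha)$ and $\sigma$.

*Case $\Sigma_c\subseteq\Sigma_o$.* Every closed loop is normal in the sense of [13]: if it generates an observation, it contains all plant strings with that projection. Let $S$ enforce $J$. Define $S'$ to enable $\sigma\in\Sigma_c$ after $\alpha'$ iff there is an observation $\alpha\sigma$ of $S/G$ with $q(\alpha)=q(\alpha')$.

By induction on length, each observation $\alpha'$ of $S'/G$ has a matching observation $\alpha$ of $S/G$ with $q(\alpha)=q(\alpha')$. For controllable events the induction step is the definition of $S'$, and for uncontrollable events it follows from normality.

A second induction shows that whenever $\alpha\alpha''$ is an observation of $S/G$, the word $\alpha'\alpha''$ is an observation of $S'/G$. By normality, every continuation from a state of $q(\alpha)$ that $S$ allows after $\alpha$ is also allowed by $S'$ after $\alpha'$.

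Hence $N_S(\alpha)\subseteq N_{S'}(\alpha')$. The two closed loops have the same unobservable continuations from these states, so liveness transfers as well. Thus $S'$ enforces $J$. Its decisions depend only on $q(\alpha')$, and there are finitely many supervisors of this kind.

*Case $|\Sigma_o|\le1$.* With no observable event, a supervisor is a single decision. So let $\Sigma_o=\{a\}$, and suppose that $S$ enforces $J$ but $S_0$ does not.

Since $S_0/G$ is live, it has an observation $a^i$ with $J\not\subseteq N_{S_0}(a^i)$. This condition depends only on $q(a^i)$, so we may take $i<2^{|X|}$.

Every observation $\alpha$ of $S/G$ satisfies $J\subseteq N_S(\alpha)\subseteq N_{S_0}(\alpha)$. Therefore $S/G$ does not generate $a^i$, and it is determined by the first $2^{|X|}$ decisions of $S$. These finitely many possibilities, together with $S_0$, give the required list. ∎
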